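# Between MAP and Marginals: The Limits of Inference in Bayesian Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference and the log-partition function are the two ends of one family of queries, in which every variable is eliminated at its own temperature. For a log-supermodular model, each query in this family has an exact concave variational formulation. We prove that this does not make the family tractable. On $n$ variables, an additive error of $\epsilon n$ is achievable in polynomial time for every fixed $\epsilon>0$ and all temperatures in $[0,1]$. In contrast, for every fixed $\delta>0$, an error of $n^{1-\delta}$ requires $n^{\Omega(\log n)}$ evaluations of the energy. This bound is unconditional and holds for randomized algorithms, even if MAP inference is free. For energies given by circuits, we obtain the same bound on the running time under the Exponential Time Hypothesis. Our instances use two temperatures, and the case of a single temperature remains open.

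## 1 Introduction

Submodular functions can be minimized in polynomial time from their values alone [1]. Hence the mode of a *log-supermodular* distribution $P(x)\propto\exp(-F(x))$ is easy to find, whatever the order of its interactions. Djolonga and Krause [2] began a program of carrying this tractability over to probabilistic inference. Their method, L-FIELD, combines an entropy term with the Lovász extension of $F$. The result is a concave problem that can be solved with MAP computations.

In this work we ask how far such an approach can go. We study *mixed inference*, in which each variable is maximized, summed, or eliminated at an intermediate temperature. The temperatures leave the Lovász term untouched and merely reweight the entropy terms. One might therefore expect convexity to handle all of them at once. We show that it does so up to an arbitrarily small constant error per variable, but that no polynomial-time algorithm reaches a polynomially small one.

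**Previous work.** The L-FIELD bound [2, 3] was tightened by Shpakova and Bach [4] using logistic perturbations. Recently, Liu and Yin [5] gave an exact concave formulation of the log-partition function and derived from it an approximation scheme running in time $\exp(\widetilde O(n^{1/3}))$. A fully polynomial scheme would also cover ferromagnetic Ising models with arbitrary fields, and hence #BIS [6].

Elimination with variable-specific temperatures and its entropy formulation are due to Liu and Ihler [7]. Without submodularity, alternating maxima and averages is PSPACE-hard [8]. For convex multistage stochastic programs, Shapiro and Nemirovski [9] argued from the size of scenario trees that the cost should grow exponentially with the number of stages. The superpolynomial oracle bounds that we know of for submodular functions concern maximization [10] or added combinatorial constraints [11]. We know of none for the unconstrained, exactly convex problems considered here.

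Our constructions borrow three ideas. They are the hiding of a perturbation inside a function of the cardinality [10, 11], the tree of secrets in recursive Fourier sampling [12], and the sum-check recursion [13].

**Our contributions.** Our results are the following.

- We prove that mixed inference with $D$ alternating rounds needs $n^{\Omega(D)}$ evaluations, for $D$ up to order $\log n$, even with error $n^{1-\delta}$ (Theorem 2).
- We embed sum-check into a submodular function, which gives a conditional $n^{\Omega(\log n)}$ bound for explicit energies (Theorem 3).
- We show that the exponent of the error is sharp, as error $\epsilon n$ is achievable in polynomial time (Theorem 1).
- We deduce that multistage stochastic submodular minimization has no fully polynomial additive approximation scheme in the oracle model (Corollary 1).

We do not settle the complexity of the ordinary partition function. Our results show that a polynomial algorithm for it cannot extend to unequal temperatures, although the concave formulations of [2, 5] do.

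## 2 Submodular functions and optimization

We identify subsets of $[n]$ with vectors $x\in\{0,1\}^n$ and write $|x|$ for the number of ones. Let $\partial_iF(x)$ be the value of $F$ at $x_i=1$ minus its value at $x_i=0$. The function $F$ is *submodular* if $\partial_i\partial_jF\le0$ for all $i\ne j$. Sums and partial minimizations preserve submodularity.

The *Lovász extension* of $F$ is
$$f(p)=\int_0^1F(\{i:p_i>t\})\,dt,\qquad p\in[0,1]^n.$$
It is convex when $F$ is submodular [14]. Sorting $p$ and listing the successive marginal gains of $F$ yields the *greedy subgradient* $s(p)$, at a cost of $n+1$ evaluations. We fix a rule for breaking ties.

Except in Theorem 3, algorithms access $F$ through a value oracle and use unit-cost real arithmetic. Logarithms are natural.

## 3 Mixed inference in Bayesian submodular models

How does one interpolate between maximizing over a variable and summing over it? For $g:\{0,1\}\to\mathbb R$ and a temperature $w>0$, put
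$$\bigoplus\nolimits^{w}_x g(x)=w\log\big(e^{g(0)/w}+e^{g(1)/w}\big),$$
and let $\bigoplus^0$ be the maximum.

**Definition 1.** *For $w\in[0,1]^n$, the weighted log-partition function of $F$ is*
$$\Phi_w(F)=\bigoplus\nolimits^{w_1}_{x_1}\cdots\bigoplus\nolimits^{w_n}_{x_n}\big(-F(x)\big).$$
*We say that $w\in\{0,1\}^n$ has $D$ rounds if it consists of $D$ blocks of zeros, each followed by a block of ones.*

**Examples.** For $w=0$ we obtain the MAP value $-\min F$, and for $w=1$ we obtain $\log\mathcal Z$. One round is marginal MAP. Several rounds describe an agent who alternates between deciding and observing, and who maximizes the expectation of a multiplicative utility.

**Closure properties.** Each operator is monotone and commutes with adding a term that does not involve its variable. Thus $\Phi_w$ is 1-Lipschitz in the supremum norm. It is also *additive* over functions of disjoint sets of variables, however these sets are interleaved. Finally, changing $w$ to $w'$ changes the value by at most $\|w-w'\|_1\log2$.

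## 4 The variational approach

Let $L_1,\dots,L_n$ be independent standard logistic variables. We call a measurable map $p:\mathbb R^n\to[0,1]^n$ *adapted* if $p_i$ depends only on the first $i$ coordinates. The first identity below is from [7]. For $w=1$, the second is the program of [5], which relaxes a perturbation identity of Hazan and Jaakkola [15].

**Lemma 1.** *For every $F$ and $w$,*
$$\Phi_w(F)=\max_{X}\ \sum_iw_i\mathbb H[X_i\mid X_{<i}]-\mathbb E F(X),\tag{1}$$
$$\Phi_w(F)=\max_{p\text{ adapted}}\ \mathbb E\Big[\sum_iw_iL_ip_i(L)-f(p(L))\Big],\tag{2}$$
*where $X$ ranges over random binary vectors. If $F$ is submodular, Problem (2) is concave.*

Dropping the conditioning in (1) and applying Jensen's inequality gives the weighted L-FIELD upper bound
$$\max_{p\in[0,1]^n}\ \sum_iw_i\mathbb H[p_i]-f(p).$$
Its error is at most $n\log2$, because both it and $\Phi_w(F)$ lie in $[-\min F,\,-\min F+n\log2]$.

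To do better, we first use MAP inference to bound the marginal gains. Define $F^\lambda(x)=\min_y\{F(y)+\lambda\|x-y\|_1\}$.

**Lemma 2.** *If $F$ is submodular, then so is $F^\lambda$, and $|\partial_iF^\lambda|\le\lambda$. Moreover,*
$$0\le\Phi_w(F^\lambda)-\Phi_w(F)\le2ne^{-\lambda/2}.$$

After this step, the number of gradient iterations needed for (2) is independent of $n$. The iterates are functions, but we evaluate them only where needed, a device known from multistage stochastic programming [16].

**Theorem 1.** *For every $\epsilon\in(0,1/2)$, a randomized algorithm estimates $\Phi_w(F)$ within $\epsilon n$, with probability at least $2/3$, in time $n^{O(\epsilon^{-2}\log^2(1/\epsilon))}$. This holds for all submodular $F$ and all $w\in[0,1]^n$.*

## 5 Encoding trees in submodular functions

We now encode a tree with $m^D$ leaves using only $3mD$ variables. The essential point is that passing a bit up one level weakens it by an absolute constant, independent of the number $m$ of children.

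### 5.1 Locks and gates

Let $m\ge9$. A *block* is a vector $x\in\{0,1\}^{[m]\times\{+,-\}}$. For $\sigma\in\{\pm1\}^m$, the *key* $k^\sigma$ is the block whose ones are at the positions $(j,\sigma_j)$. Define
$$c_\sigma(x)=\frac1m\sum_j\sigma_j(x_{j,+}-x_{j,-})=1-\frac{\|x-k^\sigma\|_1}{m}.\tag{3}$$
Throughout, $\gamma=1/64$ and $C=768$.

**Definition 2.** *A locked tree of arity $m$ and depth $D$ assigns a sign $s_u\in\{\pm1\}$ to each sequence $u$ over $[m]$ of length at most $D$. For an internal node $u$, let $\sigma(u)=(s_{uj})_{j\in[m]}$. Each internal node also has a lock $\varphi_u$, a function on blocks such that*
$$|\varphi_u|\le1,\qquad|\partial_i\varphi_u|\le\frac1m,\qquad|\partial_i\partial_j\varphi_u|\le\frac2{m^2},\qquad\varphi_u(k^{\sigma(u)})=\gamma s_u.$$

A lock thus reveals the sign of its node when presented with the signs of the children. To turn it into a submodular function, let $a(x)=|x|/m-1$. For $z=(z_+,z_-)\in\{0,1\}^2$, define the *gate*
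$$h_u(x,z)=-(z_+-z_-)\varphi_u(x)-(z_++z_-)a(x)-a(x)^2.\tag{4}$$
At a leaf there is no block, and we set $h_u(z)=-\gamma s_u(z_+-z_-)$.

**Lemma 3.** *Every gate is submodular in all its arguments, and $|h_u|\le4$. At an internal node,*
$$h_u(x,z)\ge-\gamma s_u(z_+-z_-)-4\big(1-c_{\sigma(u)}(x)\big),$$
*with equality at $x=k^{\sigma(u)}$.*

### 5.2 Sharing variables between nodes

We use one block $x^d$ for each depth $d<D$, together with *selectors* $\xi^1,\dots,\xi^D\in\{0,1\}^m$. The $n_0=3mD$ variables are ordered as
$$x^0,\ \xi^1,\ x^1,\ \xi^2,\ \dots,\ x^{D-1},\ \xi^D.$$

Call $(\xi^1,\dots,\xi^d)$ *regular* if each entry is a singleton, say $\xi^e=\{j_e\}$. It then names the node $u_d=(j_1,\dots,j_d)$ and the pair $z^d=(x^{d-1}_{j_d,+},x^{d-1}_{j_d,-})$. The empty sequence is regular and names the root $\emptyset$, with $z^0=(1,0)$.

Put $\beta_d=C^{d-D}$ and $S=\sum_e(|\xi^e|-1)$, and define
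$$G=\sum_{d=0}^D[(\xi^1,\dots,\xi^d)\text{ regular}]\;\beta_d\,h_{u_d}(x^d,z^d),\qquad B=-20\Big(S\sum_{d<D}|x^d|+S^2\Big),\tag{5}$$
where the block argument is omitted for $d=D$.

**Lemma 4.** *The function $G+B$ is submodular. If the selector coordinates are independent Bernoulli variables with mean $1/m$, then*
$$\min_{x^0}\mathbb E_{\xi^1}\cdots\min_{x^{D-1}}\mathbb E_{\xi^D}\,[G+B]=\kappa_0-\gamma\beta_0s_\emptyset,$$
*where $\kappa_0$ depends only on $m$ and $D$.*

It remains to replace expectations by sums. Let
$$R=130(mD)^2,\qquad\theta=\frac{4\gamma\beta_0}{DR^2},\qquad\Delta=\frac{\theta\gamma\beta_0}{2},$$
and define
$$F=\theta(G+B)+\log(m-1)\sum_e|\xi^e|.\tag{6}$$
We give temperature $0$ to the blocks and temperature $1$ to the selectors.

**Lemma 5.** *The function $F$ is submodular, and $s_\emptyset\,(\Phi_w(F)-\kappa)\ge\Delta$ for a number $\kappa$ that depends only on $m$ and $D$.*

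**Amplification.** Given $n\ge n_0$, take $M=\lfloor n/n_0\rfloor$ locked trees with a common root sign, and add their functions (6) on disjoint variables. Merge corresponding blocks and selectors, so that there are still $D$ rounds. Pad the first block with variables on which nothing depends.

By additivity, the root sign is the sign of $\Phi_w-M\kappa$, and this difference has magnitude at least
$$M\Delta\ge\frac{n\Delta}{2n_0}=\frac{n}{O(C^{2D}m^5D^6)}.\tag{7}$$

## 6 Lower bounds

How hard is it to learn the sign of the root? Both of our answers use
$$\psi(t)=\max\{0,\,t-7/8\}^2.$$
On $[-1,1]$ we have $0\le\psi'\le1/4$, and $\psi'$ is 2-Lipschitz. Also $\psi(1)=\gamma$. Hence each function $\pm\psi(c_\sigma(x))$ satisfies the three inequalities of Definition 2.

For the unconditional bound we choose the signs at random and set $\varphi_u=s_u\psi(c_{\sigma(u)})$. To open such a lock, an algorithm must first open half of the locks below it.

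**Theorem 2.** *Fix $\delta\in(0,1]$, let $n$ be sufficiently large, and let $1\le D\le\frac{\delta}{50}\log n$. There is a $w\in\{0,1\}^n$ with $D$ rounds for which the following holds. Any randomized algorithm that estimates $\Phi_w(F)$ within $n^{1-\delta}$, with probability at least $2/3$ for every submodular $F$, makes at least $n^{\delta D/11}$ value queries in the worst case.*

Any unbounded number of rounds therefore gives a superpolynomial bound, and the largest allowed $D$ gives $n^{\Omega(\log n)}$. This conclusion is robust in two ways.

- It survives an oracle for minimizing restrictions of $F$ plus modular terms, since each call can be simulated with polynomially many value queries [1].
- It survives raising the zero temperatures to $n^{-\delta}$. This moves $\Phi_w$ by at most $n^{1-\delta}\log2$, so it suffices to apply the theorem with $\delta/2$.

The hardness is not an artifact of hidden information. We can instead make the signs of the children form a codeword, and let the lock decode it. Recall that the *randomized Exponential Time Hypothesis* asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$ [17].

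**Theorem 3.** *Fix $\delta\in(0,1]$ and assume the randomized Exponential Time Hypothesis. No randomized algorithm running in time $n^{o(\log n)}$ can estimate $\Phi_w(F)$ within $n^{1-\delta}$ with probability $2/3$, given $w\in\{0,1\}^n$ and a circuit of size $n^{O(1)}$ computing a submodular $F$.*

The same construction applies to stochastic programming, where the selectors are replaced by uniformly random indices.

**Corollary 1.** *Let $m\ge D^2$ be sufficiently large. Consider $D$-stage problems in which each stage consists of $2m$ binary decisions followed by an independent uniform observation in $[m]$. Suppose that the cost lies in $[-5,5]$ and is submodular in the decisions. Estimating the optimal expected cost within $C^{-D}/100$, with probability $2/3$, requires $(m/2)^D$ cost evaluations.*

For $D=\lfloor\log m\rfloor$, the dimension and the inverse accuracy are polynomial in $m$, while the bound is $m^{\Omega(\log m)}$. Passing to Lovász extensions preserves the optimal value. So the superpolynomial bound also holds for convex multistage programs with an oracle for values and subgradients.

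## 7 Conclusion

We located the limit of polynomial-time mixed inference in log-supermodular models. Every linear error is attainable, and no error $n^{1-\delta}$ is. An exact concave formulation together with efficient MAP inference is thus not enough for a fully polynomial approximation scheme.

Two questions remain. The first is whether $n^{O(\log n)}$ time suffices for all temperatures. The second is the case $w=1$. Our construction does not reach it, because the blocks must respond to energy differences that are too small to affect the selectors.

# Appendix

## A Proofs for the variational approach

*Proof of Lemma 1.* For a single variable,
$$\bigoplus\nolimits^w_xg(x)=\max_{q\in[0,1]}\big\{qg(1)+(1-q)g(0)+w\mathbb H[q]\big\}=\mathbb E\max\{g(1)+wL_1,\ g(0)\}.$$
Backward induction with the first expression gives (1). With the second it gives (2), with $p$ restricted to binary values.

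For a fractional adapted $p$, each rule $([p_i>t])_i$ is binary and adapted. The objective at $p$ is the average of their objectives over $t\in[0,1]$. Hence allowing fractional values does not change the maximum. $\square$

*Proof of Lemma 2.* The function $F(y)+\lambda\|x-y\|_1$ is jointly submodular and is $\lambda$-Lipschitz in each $x_i$. This gives the first two claims. The left inequality follows from $F^\lambda\le F$.

Let $X$ be optimal in (1) for $F^\lambda$, and let $Y$ attain the minimum that defines $F^\lambda(X)$. Put $E_i=[X_i\ne Y_i]$. The pair $(Y_i,E_i)$ determines $X_i$, and $(X_{<i},E_{<i})$ determines $Y_{<i}$. Therefore
$$\begin{aligned}\mathbb H[X_i\mid X_{<i}]&=\mathbb H[X_i\mid X_{<i},E_{<i}]+I(X_i;E_{<i}\mid X_{<i})\\&\le\mathbb H[Y_i\mid Y_{<i}]+\mathbb H[E_i]+I(X_i;E\mid X_{<i}).\end{aligned}$$
The last terms sum over $i$ to $I(X;E)\le\sum_i\mathbb H[E_i]$. Using $w_i\le1$ and applying (1) to $Y$, we obtain
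$$\Phi_w(F^\lambda)-\Phi_w(F)\le\sum_i\big(2\mathbb H[E_i]-\lambda\mathbb EE_i\big)\le2n\log(1+e^{-\lambda/2})\le2ne^{-\lambda/2}.\qquad\square$$

*Proof of Theorem 1.* Set
$$\lambda=2\log(6/\epsilon),\qquad K=\lceil9(\lambda+2)^2/\epsilon^2\rceil,\qquad\eta=\frac1{(\lambda+2)\sqrt K}.$$
By Lemma 2, replacing $F$ with $F^\lambda$ costs at most $\epsilon n/3$. Each evaluation of $F^\lambda$ is one submodular minimization. From now on $f$ and $s$ refer to $F^\lambda$. Let $\mathcal P$ be the objective in (2), and let $p^*$ be a maximizer.

Draw independent copies $L^0,\dots,L^{K-1}$ of $L$. Starting from $p^0=0$, define
$$g^k_i(\ell)=w_i\ell_i-s_i\big(p^k(\ell_{\le i},L^k_{>i})\big),\qquad p_i^{k+1}(\ell)=\operatorname{clip}_{[0,1]}\big(p^k_i(\ell)+\eta g_i^k(\ell)\big).$$
These maps are adapted. Evaluating $p^{k+1}$ at a point takes $n+1$ evaluations of $p^k$ and polynomial additional work.

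We use the inner product of $L^2$ with respect to the law of $L$. The difference $p_i^*-p_i^k$ depends only on $L_{\le i}$, and $(L_{\le i},L^k_{>i})$ has the law of $L$. Thus, conditionally on $p^k$, convexity of $f$ gives
$$\mathbb E\langle g^k,p^*-p^k\rangle\ge\mathcal P(p^*)-\mathcal P(p^k).$$
Since $\mathbb EL_i^2<4$, we also have $\mathbb E\|g^k\|^2\le n(\lambda+2)^2$. Clipping is nonexpansive, so
$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-2\eta\langle g^k,p^*-p^k\rangle+\eta^2\|g^k\|^2.$$
Summing over $k$ and using $\|p^*\|^2\le n$ yields
$$0\le\mathcal P(p^*)-\frac1K\sum_{k<K}\mathbb E\,\mathcal P(p^k)\le\frac{n(\lambda+2)}{\sqrt K}\le\frac{\epsilon n}3.$$

Choose $k<K$ uniformly and evaluate $\sum_iw_iL_ip_i^k(L)-f(p^k(L))$ at a fresh $L$. The mean of this variable is the average above. Its standard deviation is at most $n(\lambda+2)$, because $|f(p)-f(0)|\le\lambda n$. By Chebyshev's inequality, the average of $3K$ independent runs is within $\epsilon n/3$ of its mean with probability at least $2/3$. The total time is $n^{O(K)}$. $\square$

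## B Proofs for the encoding

*Proof of Lemma 3.* We check the three kinds of second differences in (4).

- For two coordinates of $x$, the lock contributes at most $2/m^2$, and $-a^2$ contributes exactly $-2/m^2$.
- For one coordinate of $x$ and one of $z$, the lock contributes at most $1/m$, and the middle term contributes $-1/m$.
- For the two coordinates of $z$, the second difference is zero.

Hence $h_u$ is submodular. The bound $|h_u|\le4$ follows from $|a|\le1$. Leaf gates are modular and satisfy the same bound.

Let $r=1-c_{\sigma(u)}(x)$. By (3), the block $x$ is at distance $mr$ from the key. Hence $|\varphi_u(x)-\gamma s_u|\le r$ and $|a(x)|\le\min\{1,r\}$. The three terms of (4) therefore differ from their values at the key by at most $r$, $2r$ and $r$. $\square$

*Proof of Lemma 4.* For fixed selectors, $G$ is submodular in the blocks by Lemma 3, and $B$ is modular in them. Since $|G|\le4\sum_d\beta_d\le5$, all second differences of $G$ are at most $20$. The second difference of $B$ is $-20$ for a selector coordinate and a block coordinate, and $-40$ for two selector coordinates. Thus $G+B$ is submodular.

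The nested value is the minimum of $\mathbb E[G+B]$ over policies in which $x^d$ is a function of $(\xi^1,\dots,\xi^d)$. Let $S_d=\sum_{e\le d}(|\xi^e|-1)$. The variable $S-S_d$ has mean zero and is independent of $x^d$. Therefore, for every policy,
$$\mathbb EB=-20\,\mathbb ES^2-20\sum_{d<D}\mathbb E\big[S_d|x^d|\big].$$
At regular histories $S_d=0$, so this expression involves only decisions at irregular histories. In contrast, $G$ involves only decisions at regular histories. The two parts can thus be minimized separately, and the minimum of $\mathbb EB$ depends only on $m$ and $D$.

It remains to minimize $\mathbb EG$. Suppose that the history names a node $u$ of depth $d$, and that $z^d=z$. We claim that the optimal expected sum of the terms of depth at least $d$ is
$$-\gamma\beta_ds_u(z_+-z_-)+\text{const},$$
where the constant depends only on $d$, $m$ and $D$.

This holds at the leaves. For an internal node, the next selector is a singleton with probability $\rho=(1-1/m)^{m-1}\ge1/3$, and that singleton is uniform. Otherwise all later terms of $G$ vanish. By induction and (3), we must minimize, up to such a constant,
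$$\beta_dh_u(x,z)+\rho\gamma\beta_{d+1}\big(1-c_{\sigma(u)}(x)\big).$$
Our constants give $\rho\gamma\beta_{d+1}\ge4\beta_d$. By Lemma 3 the key is a minimizer, which proves the claim. Taking $d=0$ and $z=(1,0)$ completes the proof. $\square$

*Proof of Lemma 5.* Submodularity follows from Lemma 4. For any function $g$ of one selector,
$$\log\sum_\xi(m-1)^{-|\xi|}e^{g(\xi)}=m\log\frac m{m-1}+\log\mathbb Ee^{g(\xi)},$$
where the expectation is as in Lemma 4. Hence, up to a constant depending only on $m$ and $D$, the value $\Phi_w(F)$ is obtained by applying maxima and $D$ operators $\log\mathbb E\exp$ to $-\theta(G+B)$.

We have $|G|\le5$ and $|B|\le60(mD)^2$. So $-\theta(G+B)$, and every intermediate function, takes values in an interval of length $\theta R$. For such a function, Jensen's inequality and Hoeffding's lemma give
$$0\le\log\mathbb Ee^g-\mathbb Eg\le\theta^2R^2/8.$$
All the operators are nonexpansive in the supremum norm. Replacing each $\log\mathbb E\exp$ by $\mathbb E$ therefore changes the result by at most $D\theta^2R^2/8=\Delta$.

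By Lemma 4, the result after this replacement is $\kappa+\theta\gamma\beta_0s_\emptyset=\kappa+2\Delta s_\emptyset$, where $\kappa$ depends only on $m$ and $D$. $\square$

## C Proofs for the lower bounds

### C.1 Value oracles

Consider $M$ locked trees that share a uniformly random root sign. All other signs are independent and uniform, and $\varphi_u=s_u\psi(c_{\sigma(u)})$. A *path query* chooses in each tree one path starting at the root. It evaluates each lock on this path at one block, and reads the sign of the leaf if the path reaches one.

**Lemma 6.** *An algorithm that makes $q<(m/2)^D$ path queries guesses the root sign with probability at most $\frac12+qMDe^{-m/15}$.*

*Proof.* By averaging, we may assume that the algorithm is deterministic. We answer its queries using more informative *probes*. A probe at a leaf always succeeds and returns its sign. A probe $(u,x)$ at an internal node succeeds if $c_{\sigma(u)}(x)>7/8$, and then returns both $s_u$ and $\sigma(u)$. Otherwise it reports failure. In either case the answer determines $\varphi_u(x)$. A node is *open* once a probe at it has succeeded.

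In the *restricted* experiment, a probe at an internal node fails automatically if fewer than $m/2$ of its children are open. In this experiment a root can open only after $(m/2)^D$ leaves of its tree have been probed. Each query probes at most one leaf per tree, so no root opens. The transcript is therefore independent of the root sign, and the guess is correct with probability $1/2$.

We now bound the probability that the restriction ever changes an answer. In the restricted experiment, consider a probe $(u,x)$ made while fewer than $m/2$ children of $u$ are open. All earlier probes at $u$ failed automatically. Whether a probe at a child fails does not depend on that child's own sign. Hence changing the signs of the unopened children of $u$ leaves the transcript so far unchanged. Conditionally on the transcript, these signs are independent and uniform.

The open children contribute less than $m/2$ to $mc_{\sigma(u)}(x)$. For $c_{\sigma(u)}(x)>7/8$, the others must contribute more than $3m/8$. Their coefficients lie in $[-1,1]$, so by Hoeffding's inequality this has probability at most $e^{-9m/128}\le e^{-m/15}$.

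There are at most $qMD$ internal probes, and the two experiments agree until the first such event. A union bound completes the proof. $\square$

*Proof of Theorem 2.* Let $m=\lceil n^{\delta/10}\rceil$, and apply the amplification of Section 5.2 to the random trees above. Since $\log C<6.7$, we have $C^{2D}\le n^{0.27\delta}$. The denominator in (7) is thus $O(n^{0.77\delta}\log^6n)$, and $M\Delta>n^{1-\delta}$ for large $n$. Comparing an accurate estimate with $M\kappa$ therefore reveals the root sign.

By (5) and (6), one path query suffices to answer one value query. If $q<(m/2)^D$, then
$$qMDe^{-m/15}\le\exp\big(O(\log^2n)-m/15\big)=o(1).$$
By Lemma 6, the success probability is then below $2/3$. Hence $q\ge(m/2)^D\ge n^{\delta D/11}$. $\square$

*Proof of Corollary 1.* Use the cost $G$ of a single random tree, with each selector a uniformly random singleton. The induction in Lemma 4 applies with $\rho=1$. It shows that the optimal value is a constant minus $\gamma C^{-D}s_\emptyset$. Since $\gamma>1/100$, an accurate estimate reveals $s_\emptyset$.

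For large $m\ge D^2$ we have $D(m/2)^De^{-m/15}<1/6$, and the claim follows from Lemma 6 with $M=1$. $\square$

### C.2 Circuits

*Proof of Theorem 3.* Take a 3-CNF formula. After padding, it has $\nu=D^2$ variables and at most $8\nu^3$ distinct clauses. Let $q_0=48\nu^32^D$.

For large $\nu$, the interval $[q_0,2q_0]$ contains at least $\nu$ primes, and their product exceeds $2^\nu$. So the formula is satisfiable if and only if its number of solutions is nonzero modulo one of these $\nu$ primes. It suffices to decide this for a single such prime $q$.

**The polynomials.** Split the variables into $D$ groups of $D$ bits. Identify the assignments of one group with $H=\{0,\dots,2^D-1\}\subset\mathbb F_q$. On $H$, each bit is given by a polynomial of degree less than $2^D$, which we find by interpolation. Substitute these polynomials into
$$\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big).$$
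The result $P_D(t_1,\dots,t_D)$ has degree less than $q/2$ in each variable, and it can be evaluated in time $2^{O(D)}$. Define recursively
$$P_d(t_1,\dots,t_d)=\sum_{t\in H}P_{d+1}(t_1,\dots,t_d,t).$$
Then $P_0$ is the number of solutions modulo $q$.

**The signs.** Let $r=\lceil\log_2q\rceil$. For $\alpha\in\{0,1\}^r$ and $b\in\mathbb F_q$, put $\chi_\alpha(b)=(-1)^{\langle\alpha,\mathrm{bin}(b)\rangle}$, where $\mathrm{bin}(b)$ is the binary expansion of $b$. Index the children of each node by the pairs $(t,\alpha)\in\mathbb F_q\times\{0,1\}^r$, so that $m=q2^r=2^{O(D)}$.

For $u=((t_1,\alpha_1),\dots,(t_d,\alpha_d))$ with $d\ge1$, let $o_u=\chi_{\alpha_d}$. At the root, let $o_\emptyset(b)$ be $1$ if $b\ne0$ and $-1$ otherwise. Set
$$s_u=o_u\big(P_d(t_1,\dots,t_d)\big).$$
The root sign is the answer that we seek.

**The locks.** For a univariate polynomial $g$ of degree less than $q/2$, define $\sigma^g_{t,\alpha}=\chi_\alpha(g(t))$. These vectors form a Reed–Solomon code concatenated with the Hadamard code. Let
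$$\varphi_u(x)=\sum_g o_u\Big(\sum_{t\in H}g(t)\Big)\,\psi\big(c_{\sigma^g}(x)\big).\tag{8}$$

Distinct polynomials $g,g'$ differ at more than $q/2$ points $t$. At each such point their signs differ for half of the $\alpha$. Hence $\sigma^g$ and $\sigma^{g'}$ agree in at most $3m/4$ positions, and
$$c_{\sigma^g}(x)+c_{\sigma^{g'}}(x)\le3/2\qquad\text{for all }x.$$
If both summands were nonzero somewhere on one two-dimensional face of the cube, this sum would exceed $7/4-2/m>3/2$ at a vertex. So at most one summand of (8) is nonzero on each such face, and the three inequalities of Definition 2 hold.

Moreover, $\sigma(u)=\sigma^g$ for $g=P_{d+1}(t_1,\dots,t_d,\cdot)$. The recursion for $P_d$ then gives $\varphi_u(k^{\sigma(u)})=\gamma s_u$. We have thus defined a locked tree.

**Evaluation.** A leaf sign requires one evaluation of $P_D$. For a lock, we need to find the nonzero summand of (8), if there is one.

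Suppose that $c_{\sigma^g}(x)>7/8$. By (3), at least one of the vectors $(2x_{j,+}-1)_j$ and $(1-2x_{j,-})_j$ differs from $\sigma^g$ in fewer than $m/16$ positions. Decode this vector separately for each $t$, by choosing the nearest word $(\chi_\alpha(b))_\alpha$. A wrong symbol requires errors in at least a quarter of the positions belonging to $t$. So fewer than $q/4$ symbols are wrong.

The Reed–Solomon code has minimum distance greater than $q/2$, so Berlekamp–Welch decoding recovers $g$ in polynomial time. We try both vectors and test the candidates directly. Thus (8) can be evaluated in time $2^{O(D)}$, without knowing any internal sign.

**The reduction.** Amplify using identical copies of this tree. By (7), we can choose $n=2^{\Theta(D)}$, with constants depending on $\delta$, so that $M\Delta>2n^{1-\delta}$. Round the coefficient $\log(m-1)$ in (6) to within $1/n$. This preserves submodularity and changes $\Phi_w$ by at most $1$. The resulting function has a circuit of size $n^{O(1)}$, which can be constructed in time $n^{O(1)}$.

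Build a second instance by negating the root lock. It encodes the same tree with the opposite root sign. Estimates within $n^{1-\delta}$ determine which instance has the larger value, and hence reveal $s_\emptyset$. Taking medians of $O(\log\nu)$ runs makes the answers correct for all $\nu$ primes with probability at least $2/3$.

An algorithm with running time $n^{o(\log n)}$ would therefore decide 3-SAT in time $2^{o(D^2)}=2^{o(\nu)}$, contradicting the hypothesis. $\square$
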